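\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\JS}{JS}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dv}{div}

\title{Adversarial flows against the Bayes classifier:\\ Well-posedness of the $\infty$-Wasserstein flow of divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
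An adversary who faces an optimally retrained classifier has to minimize an $f$-divergence. We study the corresponding gradient flow in the $\infty$-Wasserstein space over a metric measure space. Under an approximation property for sets of finite perimeter, we prove that there is exactly one $\infty$-curve of maximal slope with bounded density, that this curve is the same for all $f$ with $f''>0$, and that the minimizing movement scheme converges to it strongly, without passing to subsequences. The property holds for all bounded, uniformly continuous perturbations of log-concave measures on separable Banach spaces. Under a semiconvexity condition we prove a dimension-free error estimate of optimal order in relative entropy. Finally, we construct a measure on $\R^3$ for which the scheme does not converge. Thus the theorem of Ambrosio, Gigli and Savar\'e, which gives convergence for $p=2$ without geometric assumptions, fails for $p=\infty$.
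\end{abstract}

\tableofcontents

\section{Introduction}

Weigand, Roith and Burger \cite{WRB} showed that the iterative fast gradient sign method discretizes an $\infty$-curve of maximal slope, that is, a curve which lowers an energy as quickly as a unit speed limit allows. They also described attacks on a data distribution by such curves in the $\infty$-Wasserstein space. Their classifier is fixed. The energy is therefore linear in the distribution, and the flow is a superposition of independent particles. In this setting the curves need not be unique, and convergence is obtained along subsequences and without a rate.

In adversarial training, however, the classifier responds to the attack. Suppose that the adversary perturbs the law $\mu$ of one class in order to make it resemble the law $\nu$ of the other. The best response has the Bayes risk
\begin{equation}\label{eq:bayes}\tag{Bayes}
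\inf_h\ \frac12\int\ell(h(x),1)\,d\mu+\frac12\int\ell(h(x),0)\,d\nu=-\int f(u)\,d\nu=:-\E_f(\mu),\qquad \mu=u\nu,
\end{equation}
where $f(r)=-\frac12\inf_a\{r\ell(a,1)+\ell(a,0)\}$ is convex, see \cite{NWJ}. The energy of the adversary is now an $f$-divergence, and the iterated attack reads
\begin{equation}\label{eq:scheme}\tag{MinMove}
\mu_\tau^{k+1}\in\operatorname{argmin}\{\E_f(\sigma):W_\infty(\sigma,\mu^k_\tau)\le\tau\},\qquad\mu^0_\tau=\mu^0 .
\end{equation}
For $f(r)=r\log r$, the energy is the free energy of Langevin dynamics. A Langevin-type extension of the theory is one of the questions raised at the end of \cite{WRB}.

The scheme \eqref{eq:scheme} is the case $p=\infty$ of the scheme of Jordan, Kinderlehrer and Otto \cite{JKO}. For $p=2$, Ambrosio, Gigli and Savar\'e proved that the scheme for the entropy, started from a bounded density, converges for every Borel probability measure $\nu$ on a complete separable metric space \cite[Corollary 8.2]{AGS14}. Other finite exponents are treated in Euclidean space in \cite{Agueh,AGS,CS1}. For $p=\infty$, the formal limit in Euclidean space is
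\begin{equation}\label{eq:pde}
\partial_t\mu=\dv\Big(\mu\,\frac{Du}{|Du|}\Big).
\end{equation}
When $\nu$ is Lebesgue measure, this is the equation of diffusion in transparent media, whose entropy solutions are studied in \cite{ACMM}. Brenier \cite{Brenier} proposed to derive flux-limited equations from optimal transport. McCann and Puel \cite{MP} carried this out for the relativistic cost and for densities bounded away from zero.

The main difficulty at $p=\infty$ is that densities have moving jumps. For finite $p$, the chain rule in metric measure spaces is proved by freezing $f'(u_t)$ and differentiating it along particle paths. At a jump from $u^+$ to $u^-$, this bounds the dissipation of entropy by $u^+\log(u^+/u^-)$, whereas the correct value is $u^+-u^-$. We obtain the sharp bound by averaging in time and estimating the flux through each level set from its low-density side. Our counterexample shows that some geometric hypothesis is needed for this step.

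Several ingredients come from earlier work. The fact that a \emph{single} step of \eqref{eq:scheme} does not depend on $f$ is a form of the theorem of Huber and Strassen on least favorable pairs \cite{HS}; see \cite{FN,PJ} for the adversarial setting. The $L^1$-contraction of a step was proved for differentiable twisted costs by Jacobs, Kim and Tong \cite{JKT}. The decay of generalized Fisher informations along related schemes is studied in \cite{CS2}. The link between $W_\infty$, total variation and Minkowski content appears in \cite{ADM,ADG}, and the link between adversarial risk and perimeter in \cite{BGM,BS}. We use two ideas of Gigli \cite{Gigli}: uniqueness by averaging two solutions, and the convexity of the entropy lost under a Markov kernel. Our error estimate is an analogue of the Hilbert space estimate in \cite{NSV}.

\subsection{Setup}

Throughout, $(X,d)$ is a complete separable metric space and $\nu$ is a Borel probability measure on $X$. We write $L^1=L^1(\nu)$.

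\paragraph{Transport}
A kernel $K$ has \emph{range} $\tau$ if $K(x,\cdot)$ is concentrated on the closed ball of radius $\tau$ around $x$. For finite measures of equal mass, $W_\infty(\mu,\sigma)\le\tau$ holds if and only if $\sigma=K\mu$ for a Markov kernel of range $\tau$. This relation is preserved under mixtures and narrow limits. We denote by $\cS_M$ the set of probability measures $\mu\le M\nu$. It is narrowly compact, and on it narrow convergence coincides with weak convergence of the densities in $L^1$. A curve has \emph{bounded density} if it lies in some $\cS_M$.

By \cite[Theorem 3.1]{Lisini}, a curve $(\mu_t)$ which is $1$-Lipschitz for $W_\infty$ consists of the time marginals of a probability measure $\eta$ on $1$-Lipschitz paths in $X$. Let $\lip\varphi(x)=\limsup_{y\to x}|\varphi(y)-\varphi(x)|/d(x,y)$, with value $0$ at isolated points. Integrating along the paths gives
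\begin{equation}\label{eq:paths}
\Big|\int\varphi\,d(\mu_s-\mu_t)\Big|\le\int_s^t\!\int\lip\varphi\,d\mu_r\,dr\qquad\text{for bounded Lipschitz }\varphi .
\end{equation}

\paragraph{Divergences}
Let $\F$ be the set of all $f\in C[0,\infty)\cap C^2(0,\infty)$ with $f''>0$. For a measure with Lebesgue decomposition $\mu=u\nu+\mu^\perp$, we set
\[
\E_f(\mu)=\int f(u)\,d\nu+f'(\infty)\mu^\perp(X),\qquad H_\lambda(\mu)=(\mu-\lambda\nu)^+(X)\quad(\lambda>0).
\]
For probability measures, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\E_f(\mu)=f(1)+\int_0^\infty\big(H_\lambda(\mu)-(1-\lambda)^+\big)f''(\lambda)\,d\lambda .
\end{equation}
For $f(r)=r\log r$ we omit the index and call $\E=\KL(\cdot|\nu)$ the entropy. Given probability measures $\mu,\sigma$ and $\theta\in(0,1)$, put $\mu_\theta=(1-\theta)\mu+\theta\sigma$ and $\JS_\theta(\mu,\sigma)=(1-\theta)\KL(\mu|\mu_\theta)+\theta\KL(\sigma|\mu_\theta)$. For every probability measure $m$,
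\begin{equation}\label{eq:js}
(1-\theta)\KL(\mu|m)+\theta\KL(\sigma|m)=\KL(\mu_\theta|m)+\JS_\theta(\mu,\sigma).
\end{equation}

\paragraph{Total variation}
For $u\in L^1$, let $\TV(u)$ be the infimum of $\liminf_k\int\lip\varphi_k\,d\nu$ over all sequences of bounded Lipschitz functions $\varphi_k\to u$ in $L^1$. Let $\Per(B)=\TV(\one_B)$. The functional $\TV$ is convex and lower semicontinuous, and hence weakly lower semicontinuous. Moreover, $\Per(A\setminus B)\le\Per(A)+\Per(B)$, and the coarea formula $\TV(u)=\int\Per(u>\lambda)\,d\lambda$ holds \cite{ADG,Miranda}. With $P_f(r)=\int_0^r\lambda f''(\lambda)\,d\lambda$, we define for bounded densities
\[
G_f(u\nu)=\TV(P_f(u))=\int_0^\infty\lambda f''(\lambda)\Per(u>\lambda)\,d\lambda .
\]
For the entropy, this is $\TV(u)$.

\paragraph{Curves of maximal slope}
The metric slope for $W_\infty$ can be written as
\[
|\partial\E_f|(\mu)=\limsup_{\tau\downarrow0}\frac1\tau\Big(\E_f(\mu)-\inf_{W_\infty(\mu,\sigma)\le\tau}\E_f(\sigma)\Big),
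\]
see \cite[Section 2.2]{WRB}. The \emph{relaxed slope} is its lower semicontinuous envelope with respect to $L^1$-convergence of uniformly bounded densities. We will see that it equals $G_f$. It is a \emph{strong upper gradient} on $\cS_M$ if $|\E_f(\mu_s)-\E_f(\mu_t)|\le\int_s^tG_f(\mu_r)|\mu'|(r)\,dr$ along all absolutely continuous curves in $\cS_M$. As in \cite{WRB}, an \emph{$\infty$-curve of maximal slope} for $\E_f$ with respect to $G_f$ is a $1$-Lipschitz curve along which $\E_f$ agrees a.e.\ with a non-increasing function $\psi$ satisfying $\psi'(t)\le-G_f(\mu_t)$ a.e.

\subsection{Main results}

Our main result is Theorem \ref{thm:main}. Its hypothesis, Assumption \ref{as:outer}, says that the perimeter of a set can be computed from outside the set.

\medskip\noindent\textbf{Well-posedness and independence of the loss:}
\emph{Under Assumption \ref{as:outer}, every $\mu^0\in\cS_M$ is the starting point of exactly one $\infty$-curve of maximal slope with bounded density. The curve $\mu_t=u_t\nu$ is the same for all $f\in\F$, and \eqref{eq:scheme} converges to it in $L^1$, locally uniformly in time. Among $1$-Lipschitz curves with bounded density, it is characterized by}
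\begin{equation}\label{eq:level}
H_\lambda(\mu_s)-H_\lambda(\mu_t)=\lambda\int_s^t\Per(u_r>\lambda)\,dr\qquad\text{for all }s<t\text{ and a.e. }\lambda>0 .
\end{equation}

The independence of $f$ is particular to $p=\infty$. For $p=2$, different choices of $f$ give the heat equation, porous medium equations and fast diffusion equations.

Assumption \ref{as:convex} is a semiconvexity condition with a constant $\kappa$. It implies Assumption \ref{as:outer} and leads to Theorem \ref{thm:rate}.

\medskip\noindent\textbf{Error estimate:}
\emph{Under Assumption \ref{as:convex}, the slope of the entropy equals the total variation, and}
\[
\KL(\mu_{n\tau}\,|\,\mu_\tau^n)\le\tau\big(\TV(u_0)+2\kappa n\tau\big).
\]
\emph{The order in $\tau$ is optimal.}

\medskip
Proposition \ref{prop:examples} verifies Assumption \ref{as:outer} for $\nu=e^{-V}m$, where $m$ is a log-concave measure on a separable Banach space and $V$ is bounded and uniformly continuous. This covers every positive continuous density on a convex body, with any norm. In the latter case, Theorem \ref{thm:inclusion} gives a pathwise form of \eqref{eq:pde}. Log-concave measures satisfy Assumption \ref{as:convex} with $\kappa=0$. Theorem \ref{thm:counter} shows that Assumption \ref{as:outer} cannot be dropped.

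\medskip\noindent\textbf{Failure of convergence:}
\emph{There are a compactly supported $\nu$ on $(\R^3,\|\cdot\|_\infty)$ and $\mu^0\le7\nu$ for which \eqref{eq:scheme} has a unique minimizer in every step, but does not converge as $\tau\to0$, even narrowly.}

\subsection{Outline}

Section \ref{sec:metric} contains the analysis of one step, the chain rule and the proof of well-posedness. Section \ref{sec:error} is devoted to the error estimate. In Section \ref{sec:banach} we verify the assumptions, derive the differential inclusion and construct the counterexample. Section \ref{sec:attacks} returns to adversarial attacks.

\section{Infinity flows in metric measure spaces}\label{sec:metric}

\subsection{Assumption for well-posedness}

\begin{assumption}[Outer approximation]\label{as:outer}
For every Borel set $B$ with $\Per(B)<\infty$, there are bounded Lipschitz functions $\varphi_k\to\one_B$ in $L^1$ such that
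\[
\int\lip\varphi_k\,d\nu\to\Per(B)\qquad\text{and}\qquad\int_B\lip\varphi_k\,d\nu\to0 .
\]
\end{assumption}

For Lebesgue measure, one-sided approximations of this kind are known \cite{CT}. The assumption fails on $[-1,1]$ if $\nu$ has density $1/3$ on $B=[-1,0]$ and $2/3$ elsewhere. It is not used in Sections \ref{sec:step} and \ref{sec:slope}.

\subsection{The minimizing movement scheme}\label{sec:step}

Let $\mu$ be a finite measure with $\E(\mu)<\infty$. Among measures of a given mass, $\E$ is strictly convex and has narrowly compact sublevels. It therefore has a unique minimizer $J_\tau\mu$ on $\{\sigma:W_\infty(\mu,\sigma)\le\tau\}$. We have $J_\tau(c\mu)=cJ_\tau\mu$ for $c>0$, and $J_\tau\nu=\nu$. We write
\[
\Phi_\tau(\mu)=\E(\mu)-\E(J_\tau\mu).
\]
The first lemma says that mass is only sent to the least crowded places within its reach.

\begin{lemma}[Exchange]\label{lem:exchange}
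Let $J_\tau\mu=K\mu=w\nu$, where $K$ is a Markov kernel of range $\tau$. Let $K'$ be a sub-Markov kernel of range $\tau$ with $\E(K'\mu)<\infty$. Then $w(y)\le w(y')$ for $\mu(dx)K(x,dy)K'(x,dy')$-a.e.\ $(x,y,y')$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the restriction of this measure to $\{w(y')<w(y)\}$, and let $a\nu$ and $b\nu$ be its $y$- and $y'$-marginals. Then $a\le w$ and $b\nu\le K'\mu$. For $\varepsilon\in[0,1]$, subtract $\varepsilon$ times the $(x,y)$-marginal of $\Pi$ from $\mu(dx)K(x,dy)$, and add $\varepsilon$ times the $(x,y')$-marginal. This gives an admissible coupling with second marginal $(w+\varepsilon(b-a))\nu$. The entropy of this marginal is finite, and its integrand is convex in $\varepsilon$. By monotone convergence, its right derivative at $\varepsilon=0$ is
\[
\int(b-a)\log w\,d\nu=\int\big(\log w(y')-\log w(y)\big)\,d\Pi .
\]
If $\Pi\ne0$, this lies in $[-\infty,0)$, which contradicts minimality.
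\end{proof}

\begin{proposition}\label{prop:step}
Let $\mu,\mu'$ be finite measures of finite entropy.
\begin{itemize}
\item[(i)] $(J_\tau\mu-J_\tau\mu')^+(X)\le(\mu-\mu')^+(X)$. In particular, $J_\tau$ maps $\cS_M$ to itself.
\item[(ii)] If $W_\infty(\mu,\sigma)\le\tau$, then $H_\lambda(J_\tau\mu)\le H_\lambda(\sigma)$ for all $\lambda>0$.
\item[(iii)] For $\mu^0\in\cS_M$ and every $f\in\F$, the only solution of \eqref{eq:scheme} is $\mu^k_\tau=J_\tau^k\mu^0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $J_\tau\mu=K\mu=w\nu$.

(i) Write $J_\tau\mu'=K'\mu'=w'\nu$ and $A=\{w>w'\}$. Apply Lemma \ref{lem:exchange} to the kernel $\frac{d(\mu\wedge\mu')}{d\mu}(x)K'(x,dy')$, and then again with the roles of $\mu,\mu'$ exchanged. For $(\mu\wedge\mu')(dx)K(x,dy)K'(x,dy')$-a.e.\ triple we obtain $w(y)\le w(y')$ and $w'(y')\le w'(y)$. Hence $y\in A$ implies $y'\in A$, so $K(x,A)\le K'(x,A)$ for $(\mu\wedge\mu')$-a.e.\ $x$. It follows that
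\[
K\mu(A)-K'\mu'(A)\le(\mu-\mu\wedge\mu')(X)=(\mu-\mu')^+(X).
\]
For the second assertion, take $\mu'=M\nu$.

(ii) Write $\sigma=K'\mu$ and $\sigma\wedge\lambda\nu=\theta\sigma$, and let $A=\{w>\lambda\}$. Apply the lemma to the kernel $\theta(y')K'(x,dy')$. Almost everywhere, $y'\notin A$ implies $y\notin A$. Therefore $(\sigma\wedge\lambda\nu)(A^c)\le J_\tau\mu(A^c)$, and
\[
H_\lambda(\sigma)=\sigma(X)-(\sigma\wedge\lambda\nu)(X)\ge\mu(X)-J_\tau\mu(A^c)-\lambda\nu(A)=H_\lambda(J_\tau\mu).
\]

(iii) For $\mu\in\cS_M$, the measure $J_\tau\mu$ minimizes $\E_f$ by (ii) and \eqref{eq:taylor}. Since $f$ is strictly convex, every other minimizer has the same absolutely continuous part. This part has mass one.
\end{proof}

We next bound the decrease of $H_\lambda$ from below by the measure of a layer of width $\tau$.

\begin{lemma}[Layers]\label{lem:layer}
Let $\mu=u\nu\in\cS_M$ and $J_\tau\mu=w\nu$. For each $\lambda>0$ there are Borel sets $Z_\lambda,L_\lambda$ and a Lipschitz function $\varphi_\lambda$ with values in $[0,1]$ such that
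\begin{gather}
H_\lambda(\mu)-H_\lambda(J_\tau\mu)\ge\lambda\nu(L_\lambda)+\int_{Z_\lambda\triangle\{u>\lambda\}}|u-\lambda|\,d\nu,\label{eq:layer}\\
|\varphi_\lambda-\one_{Z_\lambda}|\le\one_{L_\lambda}\quad\text{and}\quad\lip\varphi_\lambda\le\frac{1+\tau}{\tau}\one_{L_\lambda}\qquad\nu\text{-a.e.}\label{eq:cutoff}
\end{gather}
Moreover, there is $v\in L^1$ with $\|w-v\|_{L^1}\le\Phi_\tau(\mu)$ and $\tau\TV(v)\le(1+\tau)\Phi_\tau(\mu)$.
\end{lemma}

\begin{proof}
Let $A=\{w>\lambda\}$, and let $C$ be the support of the restriction of $\nu$ to $A^c$. Put $Z_\lambda=\{d(\cdot,C)\ge\tau\}$ and $L_\lambda=A\setminus Z_\lambda$, where $d(\cdot,\emptyset)=\infty$. Since $\nu(A^c\setminus C)=0$, we have $Z_\lambda\subset A$ up to a null set.

Apply Lemma \ref{lem:exchange} with $K'(x,\cdot)$ the restriction of $\nu$ to the open ball $B_\tau(x)$. For $\mu(dx)K(x,dy)$-a.e.\ pair with $y\in A$, we get $\nu(B_\tau(x)\setminus A)=0$, that is, $x\in Z_\lambda$. Hence $J_\tau\mu(A)\le\mu(Z_\lambda)$, and
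\[
H_\lambda(J_\tau\mu)=J_\tau\mu(A)-\lambda\nu(A)\le\int_{Z_\lambda}(u-\lambda)\,d\nu-\lambda\nu(L_\lambda).
\]
This is \eqref{eq:layer}.

Choose a non-decreasing $\frac{1+\tau}\tau$-Lipschitz function $\vartheta$ which vanishes near $0$ and equals $1$ in a neighborhood of $[\tau,\infty]$. Set $\varphi_\lambda=\vartheta(d(\cdot,C))$. Then $\lip\varphi_\lambda=0$ on $C\cup Z_\lambda$, and $\one_{Z_\lambda}\le\varphi_\lambda\le\one_A$ a.e. This gives \eqref{eq:cutoff}.

The functions $\varphi_\lambda$ are monotone in $\lambda$, so we can define $v=\int_0^M\varphi_\lambda\,d\lambda$. By \eqref{eq:taylor} and \eqref{eq:layer}, $\int_0^M\nu(L_\lambda)\,d\lambda\le\Phi_\tau(\mu)$. Both bounds on $v$ follow, because $w=\int_0^M\one_{\{w>\lambda\}}\,d\lambda$ and $\lip v\le\int_0^M\lip\varphi_\lambda\,d\lambda$.
\end{proof}

\subsection{The relaxed slope}\label{sec:slope}

\begin{proposition}\label{prop:slope}
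For every $f\in\F$, the relaxed slope of $\E_f$ is $G_f$.
\end{proposition}

\begin{proof}
Let $\mu=u\nu\in\cS_M$.

\textbf{Step 1: Lower bound.} Fix $\lambda$ with $\nu(u=\lambda)=0$. Consider a sequence $\tau\to0$ along which $(H_\lambda(\mu)-H_\lambda(J_\tau\mu))/\tau$ is bounded. By \eqref{eq:layer}, the measures of $L_\lambda$ and $Z_\lambda\triangle\{u>\lambda\}$ tend to zero. Hence $\varphi_\lambda\to\one_{\{u>\lambda\}}$ in $L^1$, and \eqref{eq:layer} and \eqref{eq:cutoff} give
\[
\liminf_{\tau\downarrow0}\frac{H_\lambda(\mu)-H_\lambda(J_\tau\mu)}\tau\ge\lambda\Per(u>\lambda).
\]
Fatou's lemma and \eqref{eq:taylor} yield $|\partial\E_f|\ge G_f$. Since $G_f$ is lower semicontinuous, it also bounds the relaxed slope from below.

\textbf{Step 2: Upper bound.} Suppose first that $u$ is Lipschitz and bounded away from zero. By convexity, $\E_f(\mu)-\E_f(J_\tau\mu)\le\int f'(u)\,d(\mu-J_\tau\mu)$. Mass moves by at most $\tau$, so dividing by $\tau$ and using the reverse Fatou lemma gives
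\begin{equation}\label{eq:lipslope}
|\partial\E_f|(\mu)\le\int P_f'(u)\lip u\,d\nu .
\end{equation}

Next, suppose only that $u\ge a>0$. Choose Lipschitz functions $p_k\to P_f(u)$ with values in $[P_f(a),P_f(M)]$ and $\int\lip p_k\,d\nu\to G_f(\mu)$. Let $u_k=c_kP_f^{-1}(p_k)$, where $c_k\to1$ normalizes the mass. The function $P_f'$ is positive and uniformly continuous on $[a/2,2M]$. Thus \eqref{eq:lipslope} gives $\limsup_k|\partial\E_f|(u_k\nu)\le G_f(\mu)$.

In general, replace $u$ by $(u\vee a)\wedge b$, where $b\in[a,M]$ is chosen to preserve the mass. This changes $u$ by at most $2a$ in $L^1$ and does not increase $G_f$. Let $a\to0$.
\end{proof}

\subsection{The chain rule}

\begin{theorem}[Chain rule]\label{thm:chain}
Let Assumption \ref{as:outer} hold. Let $\mu_t=u_t\nu$, $t\in[0,T]$, be a $1$-Lipschitz curve in $\cS_M$ with $\int_0^T\TV(u_t\vee a)\,dt<\infty$ for every $a>0$. Then, for all $s<t$,
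\begin{equation}\label{eq:chain}
|H_\lambda(\mu_s)-H_\lambda(\mu_t)|\le\lambda\int_s^t\Per(u_r>\lambda)\,dr\qquad\text{for a.e. }\lambda>0 .
\end{equation}
Consequently, $G_f$ is a strong upper gradient for $\E_f$ on $\cS_M$, for every $f\in\F$.
\end{theorem}

\begin{proof}
The map $r\mapsto u_r\in L^1$ is weakly continuous, and hence Bochner measurable. A bar denotes an average in time, as in $\bar u_r=\frac1h\int_r^{r+h}u_{r'}\,dr'$.

\textbf{Step 1: Flux estimates.} By \eqref{eq:paths} and the definition of $\TV$,
\begin{equation}\label{eq:rough}
\Big|\int\psi\,(u_s-u_t)\,d\nu\Big|\le M|t-s|\TV(\psi)\qquad\text{for }\psi\in L^1 .
\end{equation}
Suppose that $\Per(B)<\infty$ and that $\bar u_r\le\lambda$ a.e.\ outside $B$. For the functions of Assumption \ref{as:outer}, \eqref{eq:paths} gives
\[
\frac1h\int\varphi_k\,(u_r-u_{r+h})\,d\nu\le\int\bar u_r\lip\varphi_k\,d\nu\le\lambda\int\lip\varphi_k\,d\nu+M\int_B\lip\varphi_k\,d\nu .
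\]
In the limit we obtain
\begin{equation}\label{eq:sharp}
\frac1h\int_B(u_r-u_{r+h})\,d\nu\le\lambda\Per(B).
\end{equation}

\textbf{Step 2: Level sets of time averages.} Fix $a\in(0,1)$ and put $w_r=u_r\vee a$. For every bounded Borel function $k\ge0$ and $s<t<T$, we claim that
\begin{equation}\label{eq:strict}
\lim_{h\downarrow0}\int_s^t\!\!\int k(\lambda)\Per(\bar w_r>\lambda)\,d\lambda\,dr=\int_s^t\!\!\int k(\lambda)\Per(w_r>\lambda)\,d\lambda\,dr .
\end{equation}
For a.e.\ $r$ we have $\bar w_r\to w_r$ in $L^1$, and then the superlevel sets converge for a.e.\ $\lambda$. By lower semicontinuity and Fatou's lemma, the lower limit is at least the right-hand side. For $k\equiv1$, the upper limit is at most the right-hand side, by the coarea formula and Jensen's inequality for $\TV$. This value is finite. Applying the lower bound to $\sup k-k$ proves the claim.

\textbf{Step 3: Differentiation.} Let $g\in C^2[0,\infty)$ be convex and vanish on $[0,4b]$ for some $b>0$. Let $a<b$. We have $g'\ge0$, $w_{r+h}\ge u_{r+h}$ and $w_r\le u_r+a\one_{\{u_r<a\}}$. With $S_r=\{\bar w_r>4b,\ u_r<a\}$, it follows for a.e.\ $r$ that
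\begin{align}
-\frac d{dr}\int g(\bar w_r)\,d\nu&=\frac1h\int g'(\bar w_r)(w_r-w_{r+h})\,d\nu\notag\\
&\le\frac1h\int g'(\bar w_r)(u_r-u_{r+h})\,d\nu+ag'(M)\frac{\nu(S_r)}h\notag\\
&\le\int\lambda g''(\lambda)\Per(\bar w_r>\lambda)\,d\lambda+ag'(M)\frac{\nu(S_r)}h .\label{eq:diff}
\end{align}
In the last line we wrote $g'(\bar w_r)=\int g''(\lambda)\one_{\{\bar w_r>\lambda\}}\,d\lambda$ and used \eqref{eq:sharp} for $B=\{\bar w_r>\lambda\}$. This is allowed because $\bar u_r\le\bar w_r$.

To estimate $\nu(S_r)$, let $\lambda\in(3b,4b)$ and $D=\{\bar w_r>\lambda\}\setminus\{u_r>\lambda-2b\}$. Then $S_r\subset D$, and on $D$ we have $\bar u_r-u_r>2b-a>b$. Averaging \eqref{eq:rough} in time gives $b\nu(S_r)\le Mh\Per(D)$. We average this over $\lambda$ and find
\[
\frac{\nu(S_r)}h\le\frac M{b^2}\Big(\int_{3b}^{4b}\Per(\bar w_r>\lambda)\,d\lambda+\int_b^{2b}\Per(u_r>\lambda)\,d\lambda\Big).
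\]

Let $s<t<T$ be Lebesgue points of $r\mapsto u_r$. Integrate \eqref{eq:diff} over $(s,t)$ and let $h\to0$, using \eqref{eq:strict}. The contribution of $S_r$ is at most $ag'(M)Mb^{-2}\int_0^T\TV(u_r\vee b)\,dr$, which vanishes as $a\to0$. Since $g(w_r)=g(u_r)$, we obtain
\begin{equation}\label{eq:gchain}
\int g(u_s)\,d\nu-\int g(u_t)\,d\nu\le\int_s^t\!\!\int\lambda g''(\lambda)\Per(u_r>\lambda)\,d\lambda\,dr .
\end{equation}

\textbf{Step 4: Conclusion.} By weak lower semicontinuity, \eqref{eq:gchain} extends to every $s$. Now let $t$ be arbitrary. Since $r\mapsto\TV(g'(u_r))$ is integrable, there are Lebesgue points $t_n\uparrow t$ with $(t-t_n)\TV(g'(u_{t_n}))\to0$. Convexity and \eqref{eq:rough} give
\[
\int\big(g(u_{t_n})-g(u_t)\big)\,d\nu\le\int g'(u_{t_n})(u_{t_n}-u_t)\,d\nu\to0 .
\]
Hence \eqref{eq:gchain} holds for all $s<t$. Its left-hand side equals $\int g''(\lambda)(H_\lambda(\mu_s)-H_\lambda(\mu_t))\,d\lambda$, and $g''$ can be any nonnegative function in $C_c(0,\infty)$. Together with time reversal, this proves \eqref{eq:chain}.

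For the last assertion, reparametrize the curve by arc length. We may assume that $G_f$ is integrable along it. Since $\lambda f''(\lambda)$ is bounded away from zero on $[a,M]$, the hypothesis of the theorem then holds. Integrate \eqref{eq:chain} against $f''$.
\end{proof}

\subsection{Proof of well-posedness}

We write $\mu_\tau(t)=u_\tau(t)\nu=J_\tau^{\lceil t/\tau\rceil}\mu^0$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:outer} hold, and let $\mu^0\in\cS_M$ and $T>0$. For a $1$-Lipschitz curve $\mu_t=u_t\nu$ on $[0,T]$ with bounded density and $\mu_0=\mu^0$, the following are equivalent:
\begin{itemize}
\item[(i)] It is an $\infty$-curve of maximal slope for $\E_f$ with respect to $G_f$, for some $f\in\F$.
\item[(ii)] It has this property for every $f\in\F$.
\item[(iii)] It satisfies \eqref{eq:level}.
\end{itemize}
There is exactly one such curve. It lies in $\cS_M$, and
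\[
\lim_{\tau\downarrow0}\ \sup_{t\le T}\|u_\tau(t)-u_t\|_{L^1}=0 .
\]
The curves starting from two initial data satisfy $\|u_t-u'_t\|_{L^1}\le\|u_0-u'_0\|_{L^1}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Equivalence.} Assume (i). The energy is bounded along the curve, so $G_f(\mu_r)$ is integrable and Theorem \ref{thm:chain} applies. In particular, $\E_f(\mu_r)$ is absolutely continuous. Integrating the dissipation inequality gives
\[
\int_0^\infty\Big(\lambda\int_s^t\Per(u_r>\lambda)\,dr-H_\lambda(\mu_s)+H_\lambda(\mu_t)\Big)f''(\lambda)\,d\lambda\le0 .
\]
The bracket is nonnegative by \eqref{eq:chain}, and $f''>0$. This proves (iii). Conversely, (iii) and \eqref{eq:taylor} give
\begin{equation}\label{eq:ede}
\E_f(\mu_t)+\int_s^tG_f(\mu_r)\,dr=\E_f(\mu_s)\qquad\text{for all }f\in\F\text{ and }s<t,
\end{equation}
and hence (ii).

\textbf{Step 2: Uniqueness.} We use the argument of \cite{Gigli}. Let $\mu_t,\mu'_t$ be two such curves. Their average $\sigma_t$ is $1$-Lipschitz and has bounded density. By Theorem \ref{thm:chain}, the convexity of $\TV$ and \eqref{eq:ede},
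\[
\E(\sigma_t)\ge\E(\mu^0)-\frac12\int_0^t\big(\TV(u_r)+\TV(u'_r)\big)\,dr=\frac12\E(\mu_t)+\frac12\E(\mu'_t).
\]
Strict convexity gives $\mu_t=\mu_t'$.

\textbf{Step 3: Existence.} The curves $\mu_\tau$ lie in the compact set $\cS_M$ and satisfy $W_\infty(\mu_\tau(s),\mu_\tau(t))\le|t-s|+\tau$. By the Arzel\`a--Ascoli theorem \cite[Proposition 3.3.1]{AGS}, every sequence $\tau\to0$ has a subsequence along which $\mu_\tau(t)\to\mu_t$ narrowly for all $t$. The limit is a $1$-Lipschitz curve in $\cS_M$.

Let $v_\tau(t)$ be the function $v$ of Lemma \ref{lem:layer} for the step that produces $\mu_\tau(t)$. Summing over the steps gives
\[
\int_0^T\|u_\tau-v_\tau\|_{L^1}\,dr\le\tau\E(\mu^0),\qquad\E(\mu_\tau(t))+\frac1{1+\tau}\int_0^t\TV(v_\tau(r))\,dr\le\E(\mu^0).
\]
Along a further subsequence, $v_\tau(r)\to u_r$ weakly in $L^1$ for a.e.\ $r$. Lower semicontinuity and Fatou's lemma yield
\begin{equation}\label{eq:edi}
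\E(\mu_t)\le\liminf_\tau\E(\mu_\tau(t))\le\limsup_\tau\E(\mu_\tau(t))\le\E(\mu^0)-\int_0^t\TV(u_r)\,dr .
\end{equation}
Up to here, this step has not used Assumption \ref{as:outer}. By Theorem \ref{thm:chain}, equality holds throughout \eqref{eq:edi}. Thus the limit satisfies (i) for the entropy. By uniqueness, the whole family $\mu_\tau(t)$ converges, together with its entropy.

\textbf{Step 4: Strong convergence.} Suppose that $\sigma_n\to\sigma$ narrowly in $\cS_M$ and that $\E(\sigma_n)\to\E(\sigma)$. Then \eqref{eq:js} and lower semicontinuity give $\JS_{1/2}(\sigma_n,\sigma)\to0$. By Pinsker's inequality, the densities converge in $L^1$. In particular, $t\mapsto u_t$ is continuous in $L^1$.

The functions $t\mapsto\E(\mu_\tau(t))$ are monotone and have a continuous limit, so they converge uniformly. The observation above therefore applies to $\sigma_n=\mu_{\tau_n}(t_n)$ whenever $\tau_n\to0$ and $t_n\to t$. This proves uniform convergence. The contraction property follows from Proposition \ref{prop:step}.
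\end{proof}

By uniqueness, these curves extend to $[0,\infty)$ and form a semigroup, which we call \emph{the flow}. Since $|\partial\E_f|\ge G_f$, every $\infty$-curve of maximal slope with bounded density for the unrelaxed slope also coincides with the flow.

\section{Error estimates}\label{sec:error}

\begin{assumption}[Semiconvexity]\label{as:convex}
For every $M$ there is $\kappa=\kappa_M\ge0$ with the following property. If $\mu,\sigma\in\cS_M$, $W_\infty(\mu,\sigma)\le r$ and $s\in(0,1)$, then there is a measure $\rho$ with $W_\infty(\mu,\rho)\le sr$ and
\[
\E(\rho)\le(1-s)\E(\mu)+s\E(\sigma)+\kappa s(1-s)r^2 .
\]
\end{assumption}

\begin{proposition}\label{prop:convex}
Assumption \ref{as:convex} implies Assumption \ref{as:outer}. Moreover, it implies that for $\mu=u\nu\in\cS_M$ and $J_\tau\mu=w\nu$,
\begin{equation}\label{eq:slopes}
|\partial\E|(\mu)=\TV(u),\qquad\Phi_\tau(\mu)\le\tau\TV(u)+\kappa\tau^2,\qquad\TV(w)\le\TV(u)+2\kappa\tau .
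\end{equation}
\end{proposition}

\begin{proof}
Taking $\sigma=J_r\mu$ in Assumption \ref{as:convex} shows that $\Phi_r(\mu)/r-\kappa r$ is non-increasing in $r$. Hence
\[
|\partial\E|(\mu)=\sup_{r>0}\big(\Phi_r(\mu)/r-\kappa r\big).
\]
By Proposition \ref{prop:step}, each $\Phi_r$ is $L^1$-continuous on $\cS_M$. The slope is therefore lower semicontinuous on every $\cS_M$, and Proposition \ref{prop:slope} gives the first two claims in \eqref{eq:slopes}. Since $W_\infty(\mu,J_hJ_\tau\mu)\le\tau+h$, the same monotonicity gives
\[
\frac{\Phi_h(J_\tau\mu)}h\le\frac{\Phi_{\tau+h}(\mu)-\Phi_\tau(\mu)}h\le\frac{\Phi_\tau(\mu)}\tau+\kappa(\tau+h).
\]
Letting $h\to0$ proves the third claim.

Now let $\Per(B)<\infty$. We may assume that $\nu(B)>0$. Apply Lemma \ref{lem:layer} to $u=\beta\one_B$, where $\beta=1/\nu(B)$. With $c_\lambda=\min\{1,(\beta-\lambda)/\lambda\}$, the relations \eqref{eq:taylor}, \eqref{eq:layer} and \eqref{eq:slopes} give
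\[
\int_0^\beta\frac{\nu(L_\lambda)+c_\lambda\nu(Z_\lambda\triangle B)}\tau\,d\lambda\le\beta\Per(B)+\kappa_\beta\tau .
\]
By Fatou's lemma, there are $\lambda\in(0,\beta)$ and a sequence $\tau\to0$ along which the integrand has a limit that is at most $\Per(B)$. Along this sequence, $\varphi_\lambda\to\one_B$ in $L^1$. By \eqref{eq:cutoff},
\[
\Per(B)\le\liminf\int\lip\varphi_\lambda\,d\nu\le\liminf\frac{\nu(L_\lambda)}\tau .
\]
Thus $\int\lip\varphi_\lambda\,d\nu\to\Per(B)$ and $\nu(Z_\lambda\triangle B)/\tau\to0$. By construction, $L_\lambda\cap B\subset B\setminus Z_\lambda$. Hence $\int_B\lip\varphi_\lambda\,d\nu\to0$.
\end{proof}

The next inequality compares an exact step with an inexact one. It holds without either assumption.

\begin{lemma}[Stability]\label{lem:stable}
If $\mu,\sigma,\sigma'\in\cS_M$ and $W_\infty(\sigma,\sigma')\le\tau$, then
\[
\KL(\sigma'|J_\tau\mu)\le\KL(\sigma|\mu)+\E(\sigma')-\E(J_\tau\sigma).
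\]
\end{lemma}

\begin{proof}
Let $\mu_\theta=(1-\theta)\mu+\theta\sigma$, and write $J_\tau\mu_\theta=K\mu_\theta$ with $K$ of range $\tau$. By \eqref{eq:js} and the data processing inequality,
\begin{align*}
\E(J_\tau\mu_\theta)&=(1-\theta)\E(K\mu)+\theta\E(K\sigma)-\JS_\theta(K\mu,K\sigma)\\
&\ge(1-\theta)\E(J_\tau\mu)+\theta\E(J_\tau\sigma)-\JS_\theta(\mu,\sigma).
\end{align*}
The measure $\rho_\theta=(1-\theta)J_\tau\mu+\theta\sigma'$ is within distance $\tau$ of $\mu_\theta$. Hence
\[
\E(J_\tau\mu_\theta)\le\E(\rho_\theta)=(1-\theta)\E(J_\tau\mu)+\theta\E(\sigma')-\JS_\theta(J_\tau\mu,\sigma').
\]
We have $\JS_\theta(J_\tau\mu,\sigma')\ge\theta\KL(\sigma'|\rho_\theta)$ by definition, and $\JS_\theta(\mu,\sigma)\le\theta\KL(\sigma|\mu)$ by \eqref{eq:js} with $m=\mu$. Combining these inequalities gives
\[
\KL(\sigma'|\rho_\theta)\le\KL(\sigma|\mu)+\E(\sigma')-\E(J_\tau\sigma).
\]
Let $\theta\to0$ and use the lower semicontinuity of $\KL$.
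\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption \ref{as:convex} hold, and let $\mu_t=u_t\nu$ be the flow from $\mu^0\in\cS_M$, where $\TV(u_0)<\infty$. For all $\tau>0$ and $t=n\tau$,
\[
\tfrac12\|u_t-u_\tau(t)\|_{L^1}^2\le\KL(\mu_t\,|\,J_\tau^n\mu^0)\le\tau\big(\TV(u_0)-\TV(u_t)+2\kappa t\big).
\]
\end{theorem}

\begin{proof}
Iterate the last inequality of \eqref{eq:slopes} for the scheme started at $\mu_s$, and pass to the limit. This gives $\TV(u_r)\le\TV(u_s)+2\kappa(r-s)$ for $s<r$. Put $t_k=k\tau$. By \eqref{eq:ede} and \eqref{eq:slopes},
\[
\E(\mu_{t_{k+1}})-\E(J_\tau\mu_{t_k})=\Phi_\tau(\mu_{t_k})-\int_{t_k}^{t_{k+1}}\TV(u_r)\,dr\le\tau\big(\TV(u_{t_k})-\TV(u_{t_{k+1}})\big)+2\kappa\tau^2 .
\]
Apply Lemma \ref{lem:stable} with $\mu=J^k_\tau\mu^0$, $\sigma=\mu_{t_k}$ and $\sigma'=\mu_{t_{k+1}}$, and sum over $k<n$. The first inequality in the statement is Pinsker's.
\end{proof}

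\section{Banach space setting}\label{sec:banach}

\subsection{Perturbations of log-concave measures}

A probability measure on a separable Banach space is \emph{log-concave} if each of its images under continuous linear maps to $\R^n$ has a log-concave density on an affine subspace. Examples are Gaussian measures and uniform measures on convex bodies.

\begin{proposition}\label{prop:examples}
Let $X$ be a closed convex subset of a separable Banach space. Let $m$ be a log-concave probability measure on $X$, and let $\nu=e^{-V}m$ with $V$ bounded and Borel.
\begin{itemize}
\item[(i)] If $V((1-s)x+sy)\le(1-s)V(x)+sV(y)+\frac\Lambda2s(1-s)\|x-y\|^2$ for some $\Lambda\ge0$, all $x,y\in X$ and all $s\in(0,1)$, then Assumption \ref{as:convex} holds with $\kappa=\Lambda/2$.
\item[(ii)] Let $m$ be uniform on a convex body $X\subset\R^d$. If $V$ is Lipschitz and $\nabla V$ is Lipschitz on each cell of a finite hyperplane arrangement, then Assumption \ref{as:convex} holds with $\kappa=CM$, where $C$ does not depend on $M$.
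\item[(iii)] If $V$ is uniformly continuous, then Assumption \ref{as:outer} holds.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\E(\mu)=\KL(\mu|m)+\int V\,d\mu$. In Assumption \ref{as:convex}, take for $\rho$ the interpolant of Lemma \ref{lem:displacement}. It remains to integrate
\[
R=V((1-s)x+sy)-(1-s)V(x)-sV(y)
\]
against a coupling with $\|x-y\|\le r$. This proves (i). In case (ii), $R\le Cs(1-s)r^2$ if $x$ has distance greater than $r$ from all the hyperplanes. The remaining $x$ have $\mu$-measure at most $CMr$, and for them $R\le2\operatorname{Lip}(V)s(1-s)r$.

For (iii), note that $m$ satisfies Assumption \ref{as:outer} by (i) and Proposition \ref{prop:convex}. The measures $m$ and $\nu$ have the same sets of finite perimeter. Let $B$ be such a set, and let $\varphi_k$ be the functions of Assumption \ref{as:outer} for $m$. Let $\psi_k\to\one_B$ satisfy $\int\lip\psi_k\,d\nu\to\Per(B)$. For Lipschitz $\chi:X\to[0,1]$,
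\[
\lip\big(\chi\psi_k+(1-\chi)\varphi_k\big)\le\chi\lip\psi_k+(1-\chi)\lip\varphi_k+\operatorname{Lip}(\chi)|\psi_k-\varphi_k| .
\]
The functions $\chi\psi_k+(1-\chi)\varphi_k$ also converge to $\one_B$, and the sequence $\varphi_k$ is optimal for $m$. Hence
\[
\limsup_k\int\chi\,(\lip\varphi_k-\lip\psi_k)\,dm\le0 .
\]
By scaling and uniform approximation, this holds for $\chi=e^{-V}$. Thus $\int\lip\varphi_k\,d\nu\to\Per(B)$. Since $V$ is bounded, also $\int_B\lip\varphi_k\,d\nu\to0$.
\end{proof}

\begin{example}[Optimality of the error estimate]\label{ex:sharp}
Let $\nu$ be uniform on $[-20,20]^2$ with the norm $\|\cdot\|_\infty$, so that $\kappa=0$. We use Lebesgue densities, extend the flow to other masses by homogeneity, and write $A^r$ for the $r$-neighborhood of $A$. By Jensen's inequality, a competitor which is uniform on the whole reachable set is optimal. In particular, away from the boundary both the scheme and the flow spread the uniform measure on a square $A$ uniformly over $A^t$.

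Let $A=[1,2]^2$ and $B=[-12,0]^2$, and let $\mu$ have density $9\one_A+\one_B$. The set $A^2\setminus B^2$ consists of $16$ translates of $A$ by vectors of norm at most $2$, and $B^2$ has area $256$. Hence $J_2\mu$ has density $9/16$ on $A^2\cup B^2$, and $J_2\mu(B^2)=144$.

The flow $\mu_t$ from $\mu$ inherits the comparison principle of Proposition \ref{prop:step}. So $\mu_1$ has density at least $144/196$ on $B^1$, and at least $1$ on $A^1\cap B^1=[0,1]^2$. Therefore $\mu_2(B^2)\ge\mu_1(B^1)>144$, and $\mu_2\ne J_2\mu$.

For $\tau\le1/2$, dilate $\mu$ by the factor $\tau/2$ and normalize its mass to $\tau$. Add the uniform measure of mass $1-\tau$ on $[10,11]^2$. The resulting datum has total variation at most $6$, and its two parts evolve separately up to time $\tau$. After one step, the relative entropy error is exactly $c\tau$, where $c>0$ does not depend on $\tau$. Thus the first order in Theorem \ref{thm:rate} cannot be improved on data of bounded total variation.
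\end{example}

\subsection{Differential inclusion}

\begin{theorem}\label{thm:inclusion}
Let $X\subset(\R^d,\|\cdot\|)$ be a convex body with interior $\Omega$, and let $\nu=q\,dx$ with $q$ positive and continuous on $X$. Let $\eta$ be a measure on $1$-Lipschitz paths whose marginals are the flow $u_t\nu$. Then
\[
\gamma'(t)\in\partial\|\cdot\|_*\big(-\nabla u_t(\gamma(t))\big)\qquad\text{for $\eta$-a.e. }\gamma\text{ and a.e. }t,
\]
where $\nabla u_t$ is the density of the absolutely continuous part of $Du_t$.
\end{theorem}

\begin{proof}
In this setting $\TV(u)=\int_\Omega q\,d\|Du\|_*$. Let $v_t(x)$ be the conditional mean of $\gamma'(t)$ given $\gamma(t)=x$. Let $z$ be the average of $qu_rv_r$ over $r\in(t,t+h)$. Then $\|z\|\le q\bar u_t$ and $\dv z=-q\,\partial_t\bar u_t\in L^\infty$, with no flux through $\partial\Omega$.

For $w\in BV\cap L^\infty$, the pairing $(z,Dw)=\dv(wz)-w\dv z$ is a measure on $\Omega$. Its total mass is $-\int w\dv z\,dx$, and its absolutely continuous part is $z\cdot\nabla w$ \cite{Anzellotti}. Let $B=\{\bar u_t>\lambda\}$ have finite perimeter, and take $\varphi_k$ from Assumption \ref{as:outer}. Then $z\cdot\nabla\varphi_k\to(z,D\one_B)$ in distributions. Also $\lip\varphi_k\,\nu\to q\|D\one_B\|_*$ as measures, by lower semicontinuity and convergence of the masses. As in \eqref{eq:sharp}, it follows that $-(z,D\one_B)\le\lambda q\|D\one_B\|_*$. Integrating in $\lambda$ shows that
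\[
\omega_t^h:=q\,\|D(\bar u_t^2/2)\|_*+(z,D\bar u_t)\ge0,\qquad\omega^h_t(\Omega)=\TV(\bar u_t^2/2)+\frac d{dt}\int\frac{\bar u_t^2}2\,d\nu .
\]
The flow satisfies $\int_0^T\TV(u_t)\,dt<\infty$, so \eqref{eq:strict} holds with $a=0$. Together with \eqref{eq:ede} for $f(r)=r^2/2$, this gives $\int_0^T\omega_t^h(\Omega)\,dt\to0$. Hence the absolutely continuous parts $q\bar u\|\nabla\bar u\|_*+z\cdot\nabla\bar u$ tend to zero in $L^1((0,T)\times\Omega)$.

We have $\bar u\to u$ and $z\to quv$ in measure. The same is true of $\nabla\bar u\to\nabla u$. Indeed, up to an arbitrarily small mass, the singular part of $Du_t\,dt$ is concentrated on a compact null set, and the time averages of this piece live in the $h$-neighborhood of that set. We conclude that $v_t\cdot\nabla u_t=-\|\nabla u_t\|_*$ holds $\mu_t\,dt$-a.e. Since $v_t$ is a mean of vectors $\gamma'(t)$ in the unit ball, the same identity holds almost surely for $\gamma'(t)$.
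\end{proof}

\subsection{Failure of convergence}

We construct a junction of three arcs whose shape at scale $\tau$ alternates as $\tau\to0$. Let $g:[0,1]\to\R$ be the piecewise affine interpolation of $g(0)=0$ and
\[
g(N_j4^{-j})=4^{-j}\quad(j\ge1),\qquad N_j=2\text{ for even }j,\qquad N_j=4\text{ for odd }j .
\]
Its slopes are $3/4$ and $3/14$, so $g$ is strictly increasing and $1$-Lipschitz. In $X=(\R^3,\|\cdot\|_\infty)$ consider the arcs
\[
\mathsf a(x)=(x,0,0),\qquad\mathsf b(x)=(x,g(x),0),\qquad\mathsf c(x)=(x,0,x/2),\qquad x\in[0,1].
\]
Let $7\nu=\mathsf a_\#dx+\mathsf b_\#dx+5\,\mathsf c_\#dx$ and $\mu^0=\mathsf a_\#dx$.

\begin{theorem}\label{thm:counter}
Let $e_j$ be the mass that $\mu_\tau(1/4)$ gives to the arc $\mathsf c$ when $\tau=4^{-j}$. Then
\[
\limsup_{j\text{ odd}}e_j\le\frac16<1-e^{-1/4}-\frac1{24}\le\liminf_{j\text{ even}}e_j .
\]
In particular, $\mu_\tau(1/4)$ does not converge narrowly.
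\end{theorem}

\begin{proof}
Fix a large $j$ and put $L=1/\tau$. Divide the arcs into cells $a_i,b_i,c_i$, $1\le i\le L$, which are the images of $((i-1)\tau,i\tau)$. Call the cells $b_i$ with $i>N_j$ and $c_i$ with $i>2$ \emph{remote}. Two cells are \emph{adjacent} if their indices differ by at most one, and either they lie on the same arc or neither is remote. A shift in $x$ maps a cell onto any adjacent cell and moves points by at most $\tau$. Points in non-adjacent cells have distance greater than $\tau$. All densities below refer to $7\nu$.

We use the following test. Suppose that a transport of range $\tau$ takes $\mu$ to a measure $\rho$ whose density $w$ is constant on cells. Suppose also that mass from each cell goes only to adjacent cells on which $w$ is smallest. Then $\rho=J_\tau\mu$. Indeed, every competitor $\sigma$ of finite entropy satisfies
\[
\E(\sigma)\ge\int\log(7w)\,d\sigma\ge\int\log(7w)\,d\rho=\E(\rho).
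\]

In each of the two cases we construct measures $\sigma_n\le\sigma_n'$ with $J_\tau\sigma_n'=\sigma_{n+1}$ for $n<L/4$, and with $(\mu^0-\sigma_0)^+(X)\le4\tau$. Proposition \ref{prop:step} then gives, by induction,
\begin{equation}\label{eq:barrier}
(J^n_\tau\mu^0-\sigma_n)^+(X)\le4\tau\qquad\text{for }n\le L/4 .
\end{equation}

\textbf{Step 1: Even $j$.} Let $m_n=(1-\frac1{L-2})^n$. For $n\le L/4$ this lies in $[\frac12,1]$. Let $\sigma_n$ have density
\[
m_n\ \text{ on }a_i\ (i\ge3),\qquad\tfrac16\ \text{ on }a_1,a_2\text{ and on }b_i,c_i\ (i\le n+2),
\]
and zero elsewhere. To obtain $\sigma_n'$, raise the density on $a_3$ to $1$. Transport $\sigma'_n$ as follows.
\begin{itemize}
\item Stretch $a_4\cup\dots\cup a_L$ affinely over $a_3\cup\dots\cup a_L$.
\item Send one sixth of the mass of $a_3$ to $b_2$, and five sixths to $c_2$.
\item For $i\ge2$, shift $b_i$ to $b_{i+1}$ and $c_i$ to $c_{i+1}$. Leave the remaining cells in place.
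\end{itemize}
The result is $\sigma_{n+1}$. All cells adjacent to $a_i$, $i\ge4$, have density $m_{n+1}$. Every other occupied cell sends its mass to cells of density $\frac16$ and is adjacent to none of smaller density. So the test applies. At $n=L/4$, the measure $\sigma_n$ gives mass $e^{-1/4}+o(1)$ to $\mathsf a$ and $\frac1{24}+o(1)$ to $\mathsf b$. With \eqref{eq:barrier}, this proves the lower bound.

\textbf{Step 2: Odd $j$.} Let $\sigma_n$ have density
\begin{gather*}
1\ \text{ on }a_i\ (i\ge5),\qquad\tfrac12\ \text{ on }a_4,b_4,\qquad\tfrac13\ \text{ on }a_3,b_3\text{ and }b_i\ (5\le i\le n+4),\\
\tfrac2{15}\ \text{ on }a_1,a_2,b_1,b_2\text{ and }c_i\ (i\le n+2),
\end{gather*}
and zero elsewhere. To obtain $\sigma_n'$, double the density on $a_L$. Transport $\sigma_n'$ as follows.
\begin{itemize}
\item Leave the added mass in $a_L$. Shift the rest of $a_i$ to $a_{i-1}$ for $i\ge6$.
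\item Divide $a_5$ equally between $a_4$ and $b_4$.
\item Send two thirds of $a_4$ to $a_3$, two thirds of $b_4$ to $b_5$, and the remaining third of each to $b_3$. Shift $b_i$ to $b_{i+1}$ for $i\ge5$.
\item Send $a_3$ and $b_3$ to $c_2$. Shift $c_i$ to $c_{i+1}$ for $i\ge2$. Leave the remaining cells in place.
\end{itemize}
The result is $\sigma_{n+1}$. In the four items, the targets have density $1$, $\frac12$, $\frac13$ and $\frac2{15}$, respectively. Each time this is the smallest density adjacent to the source, because $b_5$ and $c_3$ are remote. So the test applies. At $n=L/4$, the mass of $\sigma_n$ on $\mathsf c$ is $5\cdot\frac2{15}(n+2)\tau=\frac16+o(1)$. This proves the upper bound.

Finally, narrow convergence in $\cS_7$ would imply convergence of the mass of every Borel set.
\end{proof}

All limit curves in this example satisfy \eqref{eq:edi}. By Step 2 of the proof of Theorem \ref{thm:main}, the relaxed slope of the entropy is therefore not a strong upper gradient on $\cS_7$.

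\section{Relation to adversarial attacks}\label{sec:attacks}

\paragraph{Attacks on a retrained classifier}
In \eqref{eq:bayes}, the cross-entropy loss gives $f''(r)=1/(2r(1+r))$, and the square loss gives $f''(r)=(1+r)^{-3}$. Both functions $f$ belong to $\F$. Under the hypotheses of Theorem \ref{thm:main}, the steepest attack is thus unique, and the adversary does not need to know which of these losses the defender uses. If a false alarm costs $\lambda$ and a missed detection costs $1$, the smallest possible risk is $1-H_\lambda(\mu)$. By \eqref{eq:level}, for a.e.\ $\lambda$ this risk grows at $\lambda$ times the perimeter of the optimal decision region.

As in \cite{WRB}, stopping the flow at time $\varepsilon$ gives an attack with budget $\varepsilon$. The optimal attack with this budget is $J_\varepsilon\mu^0$. Example \ref{ex:sharp} shows that the two can differ, and Theorem \ref{thm:rate} with $n=1$ bounds the difference.

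\paragraph{Attacks at positive temperature}
Fix a classifier $h$, a label $y$ and a temperature $\theta>0$, and suppose that $E(x)=-\ell(h(x),y)$ is continuous. Let $X$ be the closed budget ball in $(\R^d,\|\cdot\|_\infty)$, and let $\nu$ be proportional to $e^{-E/\theta}dx$ on $X$. For $\mu=\rho\,dx$,
\[
\theta\,\E(\mu)=\int E\,d\mu+\theta\int\rho\log\rho\,dx+\text{const}.
\]
This is the potential energy of \cite{WRB} with the entropy term of Langevin dynamics. Its flow is well posed by Proposition \ref{prop:examples}(iii). If $E$ is Lipschitz, Theorem \ref{thm:inclusion} becomes the signed gradient inclusion
\[
\gamma'(t)\in\partial\|\cdot\|_1\big(\nabla_x\ell(h(\gamma(t)),y)-\theta\,\nabla\rho_t(\gamma(t))/\rho_t(\gamma(t))\big).
\]
If $h$ is a ReLU network and $\ell$ is of class $C^2$, then Proposition \ref{prop:examples}(ii) applies. For bounded initial densities of bounded variation, the scheme then converges with order $\tau$ in relative entropy and $\sqrt\tau$ in $L^1$.

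\section{Conclusion and outlook}

Under the outer approximation property, all divergences $\E_f$ with $f\in\F$ generate one and the same $\infty$-Wasserstein flow. A single energy inequality determines it among curves with bounded density, and it is the limit of the minimizing movement scheme. Without a geometric assumption the scheme may fail to converge, in contrast with the case $p=2$.

Three questions remain open. We do not know whether Assumption \ref{as:outer} is necessary for the chain rule. Our uniqueness statement is restricted to curves with bounded density. Finally, our adversary perturbs only one class. If both classes move, the dissipation is no longer convex, and the uniqueness argument does not apply.

\appendix
\section{Displacement convexity}

The following lemma is the limit case of the displacement convexity of the entropy for strictly convex costs, see \cite{Agueh} and \cite[Chapter 9]{AGS}. For a coupling $\Gamma$, let $\Gamma_s$ denote its image under $(x,y)\mapsto(1-s)x+sy$.

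\begin{lemma}\label{lem:displacement}
Let $m$ be log-concave on a separable Banach space. Let $\mu,\sigma\le Cm$ be probability measures with $W_\infty(\mu,\sigma)\le r$. Then they have a coupling $\Gamma$, concentrated on $\{\|x-y\|\le r\}$, such that
\[
\KL(\Gamma_s|m)\le(1-s)\KL(\mu|m)+s\KL(\sigma|m)\qquad\text{for all }s\in[0,1].
\]
\end{lemma}

\begin{proof}
Restrict an optimal coupling to large compact sets and normalize it. Its marginals approximate $\mu,\sigma$ in $L^1(m)$ and in entropy. By tightness and lower semicontinuity, we may therefore assume that $\mu$ and $\sigma$ have compact support.

\textbf{Step 1: Finite dimensions.} Passing to an affine subspace, we may assume that $m=e^{-U}dx$ with $U$ convex. Let $c$ be smooth and uniformly convex. By \cite{GM}, the optimal plan for the cost $c(y-x)$ is induced by an essentially injective map $T=\mathrm{id}+\nabla c^*(\nabla\phi)$. Here $\phi$ is locally semiconvex, and for $\mu$-a.e.\ $x$ the function $\phi+c(T(x)-\cdot)$ is minimal at $x$. By Alexandrov's theorem,
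\[
DT=(D^2c)^{-1}(D^2c+D^2\phi)\qquad\mu\text{-a.e.},
\]
where $D^2c$ is evaluated at $T(x)-x$ and the second factor is positive semidefinite. Thus $DT$ has real eigenvalues $\alpha_i\ge0$.

For $s<1$, the map $T_s=(1-s)\,\mathrm{id}+sT$ is essentially injective. Otherwise, exchanging the targets of two points with the same image would lower the cost, by strict convexity. The change of variables formula \cite[Lemma 5.5.3]{AGS} gives
\[
\KL(T_{s\#}\mu|m)=\KL(\mu|m)+\int\Big(U\circ T_s-U-\sum_i\log(1-s+s\alpha_i)\Big)\,d\mu ,
\]
which is convex in $s$.

Now choose such costs $c_k\ge0$ which tend to zero uniformly on the closed ball of radius $r$, and to infinity uniformly outside each neighborhood of this ball. The optimal costs tend to zero. Any narrow limit of the optimal plans therefore has the required properties.

\textbf{Step 2: The general case.} Choose continuous functionals $\xi_i$ with $\|x\|=\sup_i|\xi_i(x)|$, and let $\pi^n=(\xi_1,\dots,\xi_n)$. Apply Step 1 to the images of $m,\mu,\sigma$ in $(\R^n,\|\cdot\|_\infty)$. Using the conditional laws given $\pi^n$, lift the resulting plan to a coupling $\Gamma^n$ of $\mu$ and $\sigma$. A subsequence converges narrowly to a coupling $\Gamma$, which is concentrated on $\{\|x-y\|\le r\}$. For each $k$, lower semicontinuity and data processing give
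\[
\KL(\pi^k_\#\Gamma_s|\pi^k_\#m)\le\liminf_n\KL(\pi^n_\#\Gamma^n_s|\pi^n_\#m)\le(1-s)\KL(\mu|m)+s\KL(\sigma|m).
\]
The functionals $\xi_i$ generate the Borel $\sigma$-algebra, so the left-hand side increases to $\KL(\Gamma_s|m)$.
\end{proof}

\end{document}
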